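# Finite-time Near-Average Consensus with a Gain-Independent Value on Connected Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers single integrators whose gains are unknown and vary arbitrarily within a known positive interval. For every connected undirected graph on at least three agents, and every weighted average with positive weights, a bounded memoryless law is constructed from the relative states of neighbours alone. From every initial state it yields finite-time consensus at a value that is exactly independent of all the gains and lies within a prescribed distance of that average. The law is designed for the given graph, uses exact measurements, and has control levels exponential in the number of agents. Its solutions are understood as limits of sample-and-hold trajectories. It is also shown that no piecewise continuous memoryless law achieves this on a directed cycle of three or more agents.

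## I. Introduction

In rendezvous and distributed estimation, the value on which the agents agree matters as much as agreement itself. This value usually depends on the agents' gains. Heterogeneous cyclic pursuit exploits the dependence to place the meeting point [2], but when the gains are uncertain it becomes a source of error.

Robustness studies such as [3], [4] bound the weight perturbations under which agreement survives, while [5] describes how perturbations distort the agreed trajectory. Mukherjee and Kumar [1] pointed out that insensitivity of the consensus value itself had received little attention. In their signum cyclic pursuit, with gains computed from the initial states, the value is unaffected by small changes in all but two gains. The maximum and minimum can be computed for arbitrary positive gains [6], but a single extreme agent then decides the outcome. Known ways of protecting an *average*, such as surplus variables against imbalance [7] and integral sliding modes against disturbances [8], add states to the controllers.

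Without such states the task appears hopeless. An agent that measures only relative states does not know how far it has moved, each movement changes the average by an unknown amount, and nothing records the old value. The same difficulty is familiar in the gathering of oblivious robots [9].

The contributions of this paper are as follows. First, on every connected undirected graph with at least three agents, a memoryless law makes the consensus value exactly independent of *all* gains, over any prescribed bounded range. The value is given in closed form and approximates a chosen positive weighted average to any prescribed accuracy. Consensus takes finite time, and the design does not use the initial states. Second, on a directed cycle of at least three agents, a piecewise continuous law with a gain-independent value must either follow one fixed agent or be governed by an extreme one. Thus cyclic pursuit cannot solve the problem, whereas the same ring with its reverse links can.

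The first result establishes what is possible, and is not offered as a practical design. It needs exact measurements, widely separated control levels, and the sample-and-hold notion of solution. Three earlier ideas are used in it. Storing information in relative positions appears in the TuringMobile [10], which needs at least two dimensions and a prepared initial configuration. The handshake between agents is modelled on Muller's asynchronous pipeline [11]. Using stationary agents as landmarks goes back to [12].

Section II gives the background and Section III states the problems. Section IV constructs and analyzes the law, Section V treats cyclic pursuit, and Section VI concludes.

## II. Mathematical Foundations

### A. Consensus with Heterogeneous Gains

Consider $n\ge3$ scalar agents
$$\dot x_i=w_i(t)\,u_i,\qquad u_i=f_i\big((x_j-x_i)_{j\in\mathcal N_i}\big),\tag{1}$$
where $\mathcal N_i$ is the set of neighbours of agent $i$. The gains are *admissible* if they are measurable and take values in $[1,\kappa]$, where $\kappa>1$. Any compact positive range reduces to this one by scaling. Cyclic pursuit corresponds to $\mathcal N_i=\{i+1\}$ modulo $n$. The spread of a state is $V(x)=\max_i x_i-\min_i x_i$.

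### B. Discontinuous Control under Sampling

Discontinuous laws are interpreted as in [13]. Take instants $0=t_0<t_1<\cdots$, tending to infinity and at most $h$ apart. On each *step* $[t_k,t_{k+1})$, hold the control at the value computed from $x(t_k)$. The result is an *$h$-trajectory*. A *solution* is a locally uniform limit of $h$-trajectories with a fixed initial state, as $h\to0$.

The usual reaching argument will be used repeatedly. Suppose a scalar signal $y$ changes by $O(h)$ per step, and falls at rate at least one during every step that begins with $y>c$. Then $y\le c+O(h)$ from time $\max\{y(0)-c,0\}+h$ onwards.

## III. Problem Formulation

**Definition 1.** A law has the *gain-independent value* $\chi:\mathbb R^n\to\mathbb R$ if, for every $x^0$ and $\gamma>0$, there are $h,T>0$ with the following property. Every $h$-trajectory from $x^0$, under any admissible gains, satisfies $|x_i(t)-\chi(x^0)|\le\gamma$ for all $i$ and all $t\ge T$.

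Fix weights $p_i>0$ with $\sum_i p_i=1$, and an accuracy $\varepsilon>0$.

**Problem 1.** For a connected undirected graph, design a law (1) that gives finite-time consensus at a gain-independent value satisfying $|\chi(x)-\sum_i p_ix_i|\le\varepsilon$ for all $x$.

**Problem 2.** Determine whether cyclic pursuit can have such a value.

**Assumption 1.** The graph, the weights $p_i$ and the bound $\kappa$ are known at the design stage, and different agents may use different laws.

## IV. Finite-time Gain-Independent Consensus

The law works on a spanning tree. Most relative states are held in cells, whose indices act as counters. The counters are emptied towards the root, one unit at a time. Each unit that arrives displaces the root by a length $\delta$, measured against a stationary agent.

### A. Cells and Labels

Choose a spanning tree. Let agent 1 be an end of a longest path in it, and agent 2 its neighbour. At most one tree neighbour of agent 2 is not a leaf, so one of two cases occurs.

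- **Case A.** Agent 2 has degree two in the tree. Its other neighbour is called agent 3.
- **Case B.** Agent 2 has larger degree. A second leaf adjacent to it is called agent 3.

Root the tree at agent 1, and number the remaining agents so that the parent of $i$ is $\pi(i)<i$. For $i\ge2$, let $e_i=x_i-x_{\pi(i)}$, and let $P_i\in(0,1)$ be the total weight of $i$ and its descendants. Then
$$\sum_i p_ix_i=x_1+\sum_{i\ge2}P_ie_i.\tag{2}$$
Define the lengths
$$\delta=\frac{\varepsilon}{2n+4/P_3},\qquad \rho=\frac{(1-P_3)\delta}{32},\qquad \eta_i=4^{-i}\rho .$$

For $i\ge4$, divide the $e_i$ axis into *cells* of length $\ell_i=\delta/(2P_i)>16\rho$, with cell $m\in\mathbb Z$ centred at $m\ell_i$.

For $i=3$, the cells have length $\ell_3=8\rho$ in Case A and $\ell_3=2\eta_3$ in Case B. This axis also contains intervals called *locks*, of length
$$\lambda=\delta/P_3-2\ell_3\ \ge\ \delta+16\rho .$$
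Cell 0 is centred at the origin. To its right come a lock, cells 1 and 2, a lock, cells 3 and 4, and so on. The negative side is the mirror image. Each lock thus has an even cell at its inner end and an odd cell at its outer end. On every axis, shared endpoints are assigned to either interval in a fixed way.

The *label* $m_i$, for $i\ge3$, is the index of the cell containing $e_i$. When $e_3$ is in a lock, let $s=\operatorname{sign}e_3$, and let $z\in[0,\lambda]$ be its distance from the outer end. The state is then *outbound* if
$$|e_2|+2z<3\lambda,\tag{3}$$
and *inbound* otherwise. The label $m_3$ is that of the adjacent odd cell in an outbound state, and of the adjacent even cell in an inbound state.

For the $e_2$ axis, put $L=4\lambda$ and
$$\Gamma=\bigcup_{k=0}^\infty\{e:\ L+k\delta<|e|<L+(k+P_2)\delta\},\qquad g(e)=\int_0^e\mathbf 1_\Gamma(r)\,dr .$$
A state is *regular* if $|e_2|\le L$ and $e_3$ is in a cell.

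### B. Transfer of Labels

The *feeders* of an agent $i\ge3$ are its children, except that in Case B the feeders of agent 3 are the other children of agent 2. They define a tree on $\{3,\dots,n\}$ rooted at agent 3. Let $o_i=\operatorname{sign}m_j$, where $j$ is the lowest-numbered feeder of $i$ with an odd label. Let $o_i=0$ if there is none.

**Definition 2.**

- Agent $i\ge3$ is *idle* if $|m_i|=|o_i|$, and *active* otherwise.
- An active agent has direction $\sigma_i=-\operatorname{sign}m_i$ if $m_i\ne0$, and $\sigma_i=o_i$ if $m_i=0$.
- Agent 3 is always *permitted*. A feeder $j$ of $i$ is permitted if $i$ is idle and $m_j\equiv m_i\pmod 2$.
- An active, permitted agent $j$ is *enabled*. To *fire* it is to replace $m_j$ by $m_j+\sigma_j$.

The net number of units still to be delivered is
$$J(m)=\operatorname{sign}(m_3)\Big\lceil\frac{|m_3|}2\Big\rceil+\sum_{j\ge4}\operatorname{sign}(m_j)\Big\lfloor\frac{|m_j|}2\Big\rfloor+\sum_{i\ge3:\ m_i=0}o_i .$$

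**Lemma 1.**

(a) If $m\ne0$, some agent is enabled.

(b) Firing agent 3 from an odd label subtracts $\operatorname{sign}m_3$ from $J$. Every other firing preserves $J$.

(c) A sequence of firings starting at $m$ has length at most $n\sum_j(1+|m_j|)$.

*Proof.* (a) Suppose $i$ is permitted and its feeder subtree contains a nonzero label, as holds for $i=3$. If $i$ is not enabled, it is idle. If $m_i=0$, all its feeders are even, hence permitted, and one of their subtrees contains a nonzero label. If $|m_i|=1$, it has an odd feeder, which is permitted. In either case a feeder inherits the property, so the descent ends at an enabled agent.

(b) Let a feeder $j$ of $i$ fire. If $m_j$ is even, then $m_i=o_i=0$ beforehand, and $o_i$ becomes the sign of the new label of $j$. The same amount is lost from the floor term of $j$ if $m_j\ne0$, and through the removal of the term $o_j$ if $m_j=0$.

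If $m_j$ is odd, then $m_i\neq0$, so $o_i$ is not counted. The floor term of $j$ is unchanged. If the new label is zero, then $o_j=0$, because $j$ was active with $|m_j|=1$.

For agent 3, firing from a nonzero even label preserves the ceiling term. Firing from zero transfers $o_3$ to that term. Firing from an odd label subtracts $\operatorname{sign}m_3$ from it, and again $o_3=0$ if the new label is zero.

(c) Agent $j$ fires at most $|m_j|$ times before its label enters $\{-1,0,1\}$, where it remains. After that, each firing leaves it idle until one of its feeders fires. Its number of firings therefore exceeds the total for its feeders by at most $1+|m_j|$. Summing over the tree proves the bound. ∎

Put $Y=x_1+g(e_2)$. In an inbound state define
$$D=s\big(e_2-g(e_2)\big)+\lambda-\max\{z,\eta_3\}-L,\qquad \Pi=s\min\{\delta,\max\{0,D\}\},$$
and let $\Pi=0$ in every other state. The consensus value will be
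$$\chi(x)=Y+\Pi+\delta J(m).\tag{4}$$

**Lemma 2.** For all $x$, $|\chi(x)-\sum_i p_ix_i|\le\varepsilon$.

*Proof.* Compare (4) with (2). One has $|g(e_2)-P_2e_2|\le L+\delta$ and $|\Pi|\le\delta$. On each side of cell 0, the pattern on the $e_3$ axis has period $\delta/P_3$. Hence $\delta$ times the ceiling term is within $2\delta$ of $P_3e_3$. For $j\ge4$, $\delta$ times the floor term is within $\delta$ of $P_je_j$. The terms $o_i$ contribute at most $(n-2)\delta$. The total is below $L+2n\delta$, and $L<4\delta/P_3$. ∎

### C. The Control Law

With $\Lambda=4\kappa$, define the control levels $H_2=1$ and
$$R_i=\Lambda^{3i-8},\qquad K_i=\Lambda^{3i-7},\qquad H_i=\Lambda^{3i-6}\qquad(i\ge3).$$
In the sequence $H_2,R_3,K_3,H_3,R_4,\dots$, each level is $4\kappa$ times the previous one. If two agents use different levels, the higher level therefore decides the sign of their relative velocity, whose magnitude is at least one.

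For $e_i$ in a cell, let $\alpha_i$ be its signed displacement from the centre. Let $d_i(\sigma)$ be its distance from the end in direction $\sigma=\pm1$, and put $d_i=\min_\sigma d_i(\sigma)$. For agent 2, let $\alpha_2=e_2$ if $m_3$ is even, and $\alpha_2=e_2-(L-2\rho)\operatorname{sign}m_3$ if $m_3$ is odd.

A child $j$ of an agent $k\ge2$ *qualifies in direction $\sigma$* if it is permitted and
$$|\alpha_k|+2d_j(\sigma)<\rho,\qquad d_i>2d_j(\sigma)+\eta_j\quad\text{for every child } i<j \text{ of } k.\tag{5}$$
In Case B, agent 3 must in addition be active, with $\sigma=\sigma_3$. All other cells have length at least $8\rho$, so a child qualifies in at most one direction.

To *serve its children*, agent $k$ selects the highest-numbered qualifying child $j$ and applies $u_k=-\sigma K_j$. This is called *pushing* $j$. If no child qualifies, it applies $u_k=-H_k\operatorname{sign}\alpha_k$.

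**Algorithm 1 (control law).** Each agent uses the first of its rules that applies.

*Agent 1:* $u_1=\operatorname{sign}e_2$ if $e_2\in\Gamma$, and $u_1=0$ otherwise.

*Agent 2:*

1. If $e_2\in\Gamma$, then $u_2=0$.
2. If the state is outbound, then $u_2=-sK_3$.
3. If the state is inbound and $z<\eta_3$, then $u_2=0$.
4. If $|e_2|>L$, then $u_2=-\operatorname{sign}e_2$.
5. If the state is inbound, then $u_2=s$ for $D<\delta$, and $u_2=-s$ for $D\ge\delta$.
6. Otherwise the state is regular, and agent 2 serves its children.

*Agent $i\ge3$:*

7. If $i=3$ and $e_3$ is in a lock, then $u_3=-sR_3$ for $z<\eta_3$, and $u_3=0$ for $z\ge\eta_3$.
8. If $i=3$ in Case B, then $u_3=-R_3\operatorname{sign}\alpha_3$.
9. If $i$ is active, then $u_i=\sigma_iH_i$ for $d_i(\sigma_i)\ge\rho$, and $u_i=\sigma_iR_i\operatorname{sign}(d_i(\sigma_i)-\eta_i)$ otherwise.
10. If $i$ is idle, it serves its children.

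**Remark 1.** Each control depends only on the present relative states on the incident tree edges, so the law has the form (1). In Case B, the status of agent 3 is evaluated by agent 2, which sees agent 3 and all its feeders. An active agent waits at distance $\eta_i$ from the exit of its cell, using a low level. Its parent grants permission by overpowering it.

### D. Analysis

Throughout, $h$ is sufficiently small, depending only on the design. In particular, no $e_i$ changes by as much as $\eta_n$ in one step. Labels are evaluated at sampling instants. Constants in $O(\cdot)$ and in the phrase "bounded time" also depend only on the design.

**Lemma 3.** A variable $e_j$, $j\ge3$, can leave a cell only in a step in which $j$ is enabled and pushed, and only in direction $\sigma_j$. The departures that occur in one step form a valid sequence of firings.

*Proof.* Suppose $e_j$ leaves in direction $\sigma$. At the start of the step, $d_j(\sigma)<\eta_n$. By rules 8–10, agent $j$ then moves in direction $-\sigma$. It uses the level $H_j$, unless it is active with $\sigma_j=\sigma$ or follows rule 8, in which cases it uses $R_j$.

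The parent cannot be pushing a child numbered above $j$, because the second inequality in (5) fails for that child. Unless it pushes $j$, its level is therefore below $R_j$. This includes rule 2, which applies only when $e_3$ is not in a cell, so that $j\ge4$.

Hence $j$ is pushed in direction $\sigma$, and is permitted. Since $K_j<H_j$, it must be using $R_j$. It follows that $j$ is active with $\sigma_j=\sigma$; under rule 8 this is part of qualifying.

Now let a feeder $j$ of $i$ depart. Agent $i$ is idle, and the feeders of $j$ are not permitted. The other feeders of $i$ share the parent of $j$, so they are not pushed. None of these agents departs in the same step. Their labels and $m_j$ determine whether $j$ is enabled, and its direction. Likewise, no feeder of agent 3 departs together with agent 3. The simultaneous departures can thus be taken in any order.

It remains to check the label when $e_3$ enters a lock. An entry from an even cell is from cell 0. Then $|e_2|<\rho+O(h)$ by (5), so the new state is outbound. After an entry from an odd cell,
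$$L-4\rho<se_2<L,\qquad z=O(h),\tag{6}$$
so the new state is inbound. In both cases the new label is $m_3+\sigma_3$. ∎

**Lemma 4.** A regular state remains regular, with agent 1 at rest, until a firing occurs. If $m\ne0$, a firing occurs within bounded time. If $m=0$, none occurs, and after bounded time $e_i=O(h)$ for all $i\ge2$.

*Proof.* Agent 2 pushes only when $|e_2|<L-\rho$. Otherwise it drives $e_2$ towards $0$ or $\pm(L-2\rho)$. Thus $|e_2|\le L$ persists, and agent 1 rests.

Consider a long interval without firings. It will be shown, for $j=n,n-1,\dots,3$ in turn, that after bounded time $j$ is no longer pushed. Assume this for all agents above $j$. Then $j$ pushes no one. All agents below $j$ use levels below $R_j$, except $k=\pi(j)$ when it pushes $j$.

Under rules 9 and 10, the level $H_j$ dominates the parent. If $j$ is idle, then $\alpha_j=O(h)$ after bounded time, and $j$ cannot qualify. If $j$ is active, then $d_j(\sigma_j)\le\rho+O(h)$ after bounded time, and it can qualify only in direction $\sigma_j$. Under rule 8, these restrictions on qualifying hold by definition.

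Suppose $j$ is now pushed during a step of length $\Delta t$. Its parent moves a distance $A\ge K_j\Delta t$. Agent $j$, the agent $\pi(k)$, and each child $i<j$ of $k$ move at most $\kappa R_j\Delta t\le A/4$. Therefore $2d_j(\sigma_j)$ falls by at least $3A/2$, while $\alpha_k$ and each such $d_i$ change by at most $5A/4$. Both inequalities in (5) persist. The push thus continues, and $j$ fires within bounded time. This contradiction completes the induction.

Once no one is pushed, every agent dominates its parent. After bounded time, $\alpha_i=O(h)$ for agent 2 and all idle agents, and $d_i(\sigma_i)=\eta_i+O(h)$ for all active agents.

If $m\ne0$, Lemma 1 gives an enabled agent $j$, whose parent is idle or is agent 2. Since $2\eta_j<\rho$ and $\eta_i\ge4\eta_j$ for $i<j$, agent $j$ qualifies. Someone is then pushed, a contradiction.

If $m=0$, all agents $i\geq3$ are idle, so none fires. The same argument gives $e_i=\alpha_i=O(h)$. ∎

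**Lemma 5.** Suppose the state at a sampling instant is not regular, and let $Q=1+|e_2|$ at that instant. A regular state is reached within time $O(Q)$. Meanwhile $m_3$ is constant, and $Y+\Pi$ changes by $O(Qh)$.

*Proof.* Agent 1 moves only when $e_2\in\Gamma$, and agent 2 only when $e_2\notin\Gamma$. Hence $Y$ is constant, except in steps in which $e_2$ meets an endpoint of $\Gamma$. Each such step changes it by $O(h)$.

If $e_3$ is in a cell, no push by agent 2 occurs, so it stays there by Lemma 3. By rules 1 and 4 and the rule of agent 1, $|e_2|$ decreases to $L$ at rate at least one. It passes $O(Q)$ endpoints of $\Gamma$, which proves the claim.

If $e_3$ is in a lock, take $s=1$, the other sign being symmetric. Then $\dot z=\dot x_2-\dot x_3$. In an outbound state agent 1 rests, $\dot z\le-1$, and
$$\frac{d}{dt}\big(|e_2|+2z\big)\le-w_2K_3+2\kappa R_3<0 .$$
The state remains outbound until $e_3$ enters the odd cell, and $Y+\Pi=x_1$ is constant.

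For an inbound state, put $E=x_2+\lambda-\max\{z,\eta_3\}-L$. Then
$$D=E-Y,\qquad Y+\Pi=\operatorname{median}\{Y,\ E,\ Y+\delta\}.$$
Agent 3 moves only when $z<\eta_3$, and agent 2 only when $z\ge\eta_3$. Consequently $e_3$ cannot leave by the outer end. Also, $E$ is constant except in steps in which $z$ passes $\eta_3$, when it decreases by $O(h)$. The time spent under rule 3 is at most a constant plus the distance moved by agent 2, since $z$ is bounded and then rises at rate at least one. There are three stages, some of which may be absent.

*Stage 1: $|e_2|>L$.* As above, $|e_2|$ decreases monotonically to $L$ within time $O(Q)$, and $Y$ changes by $O(Qh)$. If $e_2>0$, then $D\ge\lambda-\eta_3-O(h)>\delta$ whenever $E$ changes, so these changes do not affect the median. If $e_2<0$, then $D<0$ and $\Pi=0$. In the latter case $e_3$ may reach the even cell during this stage, after which the argument for a cell applies.

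*Stage 2: $|e_2|\le L$ and $D\ge\delta$.* Here $e_2>3\lambda+\delta$. Agent 1 rests, and agent 2 moves downwards or waits. The stage therefore ends within bounded time, with $\delta-O(h)\le D<\delta$. Since $Y$ is constant, the median changes by $O(h)$.

*Stage 3: $D<\delta$.* Agent 2 moves upwards or waits. Agent 1 moves upwards exactly when $e_2>L$, and agent 2 then waits, so $e_2\le L+O(h)$. Thus $Y=\max\{x_1,x_2-L\}$ is nondecreasing, and $D<\delta$ persists. Since $z$ is nondecreasing, $E$ changes in at most one step.

At least one of the three agents moves in each step, and each has a bounded distance to travel. So $e_3$ enters the even cell within bounded time, with $x_2=E_0+L+O(h)$. Here the subscript 0 denotes the start of the stage. At that moment $\Pi=0$ and
$$Y=\max\{Y_0,E_0\}+O(h),$$
which is the median at the start of the stage, up to $O(h)$. Agent 1 restores $e_2\le L$ within a further time $O(h)$.

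Finally, (3) never becomes true. In Stages 1 and 2, and whenever agent 1 moves, $|e_2|>3\lambda$. In the remaining steps, $|e_2|+2z$ is nondecreasing. Hence $m_3$ is constant. ∎

**Theorem 1.** Let the graph be connected and undirected, with $n\ge3$, and let Assumption 1 hold. Under Algorithm 1 there are constants $C,h_0>0$ with the following property. For every $x^0\in\mathbb R^n$, all admissible gains and every $h\le h_0$, every $h$-trajectory satisfies
$$|x_i(t)-\chi(x^0)|\le C\big(1+V(x^0)\big)h\qquad\text{for all } i \text{ and all } t\ge C\big(1+V(x^0)\big),$$
where $\chi$ is given by (4). Consequently, every solution reaches consensus in finite time at exactly $\chi(x^0)$. This value does not depend on the gains, and is within $\varepsilon$ of $\sum_i p_ix_i^0$.

*Proof.* Write $V=V(x^0)$. The initial labels are $O(1+V)$. By Lemmas 3 and 5, labels change only through firings, and by Lemma 1 there are $O(1+V)$ of these.

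A non-regular period begins either at time zero or when agent 3 fires into a lock. By Lemma 5, the former lasts $O(1+V)$, and each of the latter lasts a bounded time. By Lemma 4, a regular state with $m=0$ is therefore reached within time $O(1+V)$. From then on agent 1 rests, and after bounded time all agents remain within $O(h)$ of it.

Now follow $\chi$ along the trajectory. In regular states, $Y+\Pi=x_1$ is constant. Entry into a lock from cell 0 leaves $\Pi=0$. After entry from an odd cell, (6) gives $D>\lambda-5\rho>\delta$, so $\Pi$ jumps from $0$ to $s\delta$. By Lemma 1(b), $\delta J$ changes by $-s\delta$ at that firing, and no other firing changes it.

The remaining changes of $\chi$ occur during non-regular periods, and total $O((1+V)h)$ by Lemma 5. In a regular state with $m=0$, one has $\chi=x_1$. This proves the estimate.

The controls are bounded, so solutions exist by the Arzelà–Ascoli theorem. Letting $h\to0$ and applying Lemma 2 completes the proof. ∎

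**Remark 2.** Multiplying the law by a constant rescales time. On any set of initial states with bounded spread, the consensus time can thus be made smaller than a prescribed $t_f$ without changing the value. Agents in $\mathbb R^d$ may apply the law to each coordinate.

**Remark 3.** Theorem 1 is not asserted for all Filippov solutions, which may remain on the repelling boundaries between cells.

**Example 1.** Take a path of four agents with equal weights, and $x^0=(0,0,0,4\delta)$. The labels $(m_3,m_4)$ evolve as
$$(0,2)\to(0,1)\to(1,1)\to(1,0)\to(0,0).$$
The last firing sends $e_3$ inwards through a lock, and agent 1 advances by $\delta$. The agents meet at the initial average $\delta$ for all admissible gains.

## V. Limitation of Cyclic Pursuit

Algorithm 1 uses each tree edge in both directions. This section shows that the reverse links of a ring cannot be discarded. Consider $u_i=f_i(x_{i+1}-x_i)$, where each $f_i$ has finitely many discontinuities in every bounded interval. Let $A_i$ be the set of continuity points at which $f_i\ne0$, and let $Z_i$ be the interior of $\{f_i=0\}$. These sets are open and disjoint, and their union is dense.

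**Lemma 6.** If the law has a gain-independent value, then $0\notin Z_1+\dots+Z_n$ and $0\notin A_1+\dots+A_n$.

*Proof.* If $0\in\sum_i Z_i$, there is an open set of rest states. It contains states that are not in consensus, which is impossible.

If $0\in\sum_i A_i$, there is a state $x^0$ near which all controls are continuous and nonzero. Let $v_i=\frac{1+\kappa}2u_i(x^0)$. For small $c>0$, both $v_i/u_i(x)$ and $(v_i+c)/u_i(x)$ lie in $[1,\kappa]$ near $x^0$. Hence, on a short interval $[0,\tau]$, both $x^0+tv$ and $x^0+t(v+c\mathbf 1)$ are $h$-trajectories for suitable gains, for every $h$.

Take $\tau$ as a sampling instant and continue both with the same gains. They differ by $c\tau\mathbf 1$ forever, which contradicts Definition 1. ∎

**Theorem 2.** Let $n\ge3$, and suppose such a cyclic pursuit law has a gain-independent value $\chi$. Then one of the following holds for all $x$:

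1. $\chi(x)=x_k$ for a fixed agent $k$;
2. $\chi(x)\ge\max_i x_i-c$ for a constant $c$;
3. $\chi(x)\le\min_i x_i+c$ for a constant $c$.

In particular, $\chi$ is at unbounded distance from every weighted average with positive weights.

*Proof.* Let $S_i$ be any countable set containing the discontinuities of $f_i$. The gains can be chosen so that, at every sampling instant after the first, $u_i=0$ whenever $x_{i+1}-x_i\in S_i$. Indeed, if $u_i$ or $u_{i+1}$ is nonzero in a step, almost every choice of constant gains for that step makes the next difference avoid $S_i$. If both vanish, the difference is unchanged and $u_i$ remains zero. Call such a trajectory *generic*.

If some $A_k$ is empty, agent $k$ rests after the first step of a generic trajectory. Letting $h\to0$ gives the first alternative.

Suppose all $A_i$ are nonempty. By Lemma 6 none is dense, so all $Z_i$ are nonempty. Since $\mathbb R$ is connected, there are points $q_i\in\overline{A_i}\cap\overline{Z_i}$.

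Fix $i\ne j$ and a third index $k$. Suppose the open set $U=(A_i+A_j)\cap(Z_i+Z_j)$ is nonempty. Then $-U-\sum_{l\ne i,j,k}q_l$ meets $A_k$ or $Z_k$. Moving every $q_l$ slightly into $A_l$, or into $Z_l$ respectively, contradicts Lemma 6. Thus $U$ is empty, that is,
$$(A_i-Z_i)\cap(Z_j-A_j)=\emptyset\qquad(i\ne j).\tag{7}$$

If some point of $A_i$ exceeds a point of $Z_i$, then $A_i-Z_i$ contains every sufficiently small $t>0$. To see this, take a finite arithmetic progression with difference $t$ that starts in $Z_i$ and ends in $A_i$. After a small shift, all its terms lie in the open dense set $A_i\cup Z_i$. Some term in $Z_i$ is then followed by one in $A_i$. The same statement holds with $A_i$ and $Z_i$ exchanged.

After replacing $x$ by $-x$ if necessary, some point of $A_1$ exceeds a point of $Z_1$. By (7), $Z_j$ lies entirely below $A_j$ for every $j\ne1$. Applying (7) with $i=2$ gives the same for $j=1$. Hence $b_i=\inf A_i$ is finite, and $A_i$ is dense in $(b_i,\infty)$. Lemma 6 now forces $\sum_i b_i\ge0$. There are therefore constants $c_i$ with $c_{i+1}-c_i\le b_i$ for all $i$ modulo $n$.

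Include $b_i$ in $S_i$ and take a generic trajectory. An agent that maximizes $x_i-c_i$ has $x_{i+1}-x_i\le b_i$, so after the first step it rests. Thus $\max_i(x_i-c_i)$ is nondecreasing from then on. Letting $h\to0$ gives the second alternative, with $c=\max_i c_i-\min_i c_i$. The reflected case gives the third.

Finally, send one suitable coordinate to $+\infty$ or $-\infty$ while the others stay at zero. Since every $p_i<1$, the difference $|\chi(x)-\sum_i p_ix_i|$ is unbounded in each alternative. ∎

## VI. Conclusions

On every connected undirected graph with at least three agents, memoryless feedback of relative states can give finite-time consensus arbitrarily close to a prescribed positive weighted average. In the sample-and-hold sense, the value is unaffected by any variation of the gains within a known positive interval. Piecewise continuous cyclic pursuit cannot do this.

It remains open which other digraphs admit such laws, whether the exponential range of control levels is necessary, and how much of the insensitivity survives measurement noise.

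## References

[1] D. Mukherjee and S. R. Kumar, "Finite-time heterogeneous cyclic pursuit with application to target interception," arXiv:1811.10827, 2018.

[2] A. Sinha and D. Ghose, "Generalization of linear cyclic pursuit with application to rendezvous of multiple autonomous agents," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[3] D. Zelazo and M. Bürger, "On the robustness of uncertain consensus networks," arXiv:1408.4471, 2014.

[4] D. Mukherjee and D. Zelazo, "Consensus over weighted directed graphs: A robustness perspective," arXiv:1609.00283, 2016.

[5] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[6] J. Cortés, "Distributed algorithms for reaching consensus on general functions," *Automatica*, vol. 44, 2008.

[7] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," arXiv:1203.2563, 2012.

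[8] A. Pilloni, A. Pisano, and E. Usai, "Robustification of cooperative consensus algorithms in perturbed multi-agents systems," in *Advances in Variable Structure Systems and Sliding Mode Control: Theory and Applications*, Springer, 2018.

[9] M. Cieliebak, P. Flocchini, G. Prencipe, and N. Santoro, "Distributed computing by mobile robots: Gathering," *SIAM J. Computing*, vol. 41, 2012.

[10] G. A. Di Luna, P. Flocchini, N. Santoro, and G. Viglietta, "TuringMobile: A Turing machine of oblivious mobile robots with limited visibility and its applications," arXiv:1709.08800, 2017.

[11] I. E. Sutherland, "Micropipelines," *Communications of the ACM*, vol. 32, 1989.

[12] R. Kurazume, S. Nagata, and S. Hirose, "Cooperative positioning with multiple robots," *Proc. IEEE Int. Conf. Robotics and Automation*, 1994.

[13] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automatic Control*, vol. 42, 1997.
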